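\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{How much can event-triggering speed up agreement\\ in the gradient-push algorithm?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the event-triggered gradient-push algorithm of Kim and Choi, an agent transmits its state or its push-sum weight only when it has moved by at least a threshold. The known estimates treat the skipped messages as errors. We show that skipping messages can reduce the number of \emph{iterations} needed for agreement, and we determine by how much. Consider fixed, strongly connected directed graphs with bounded out-degrees and bounded ratios between the entries of the Perron vector, and let $\kappa$ be the Ces\`aro mixing time up to a constant factor. An explicit threshold brings the weights to accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. For convex costs of one variable with bounded derivatives, the disagreement decays at the same rate, down to a level proportional to $\kappa$ times the first stepsize. On every such graph, every non-increasing threshold needs $\Omega(\kappa)$ iterations for agreement from the worst initial state. We construct graphs with $m$ agents on which the weights need $\Theta(m^2\log(1/\varepsilon))$ iterations with full communication and $\Theta(m\log(1/\varepsilon))$ iterations with the best non-increasing threshold. On these graphs, any summable threshold chosen independently of $m$ needs $\Omega(m^2)$ iterations. For states of dimension at least two, the Euclidean trigger gives no worst-case speedup on the directed cycle.
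\end{abstract}

\begin{IEEEkeywords}
Event-triggering, push-sum, directed graph, lower bound, Ces\`aro mixing time.
\end{IEEEkeywords}

\section{Introduction}
The gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO} minimizes a sum of local costs over a directed network. It is built on the push-sum protocol \cite{KDG}: each agent mixes a state and a scalar weight with those of its in-neighbors, and takes their ratio as its estimate. Its analysis rests on two estimates, one for the convergence of the weights and one for the disagreement among the agents.

Kim and Choi \cite{KC} added event-triggered communication to this algorithm, with one threshold for the states and another for the weights. They observed that the total weight is then no longer conserved, and that this does no harm to the optimization. Their estimates for the weights \cite[Lemma III.1]{KC} and for the disagreement \cite[Proposition III.3]{KC} consist of the geometric term of the untriggered algorithm and of further terms that grow with the thresholds. Triggering is treated as a perturbation in other analyses as well, for instance in \cite{KHT,XCSS,Zhai}. In such bounds the best threshold, measured in iterations, is zero. The paper \cite{KC} closes by asking how the triggering function should be chosen in view of the graph and the number of agents.

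In this work we answer this question for the speed of agreement on a fixed graph, up to factors that depend only on the largest out-degree and on the imbalance of the Perron vector. The zero threshold can be far from the best one. With a suitable threshold, the weights converge on the time scale of the \emph{Ces\`aro} mixing time, which can be as small as the square root of the mixing time. The same holds for the disagreement of scalar states, down to a level set by the stepsize. A lower bound on every graph shows that no non-increasing threshold gives faster worst-case agreement. We also construct graphs on which the quadratic gain occurs for the actual weights of the algorithm, and we find the optimal order there in both the size of the graph and the accuracy. These results concern the weights and the disagreement. We do not claim a faster decay of the cost error.

The gain has a simple cause. A directed graph can mix slowly because a wave circulates in it for a long time before it flattens. An agent that uses a threshold stops following the wave shortly before the crest, so the wave loses a fixed height at every agent it passes. Lemma \ref{lem-rise} turns this into an estimate on an arbitrary graph, using the largest \emph{future} value of each agent as a potential.

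The closest earlier work is on asynchronous power iterations. The triggered weight recursion is an instance of the Red Light Green Light method of Avrachenkov, Brown and Litvak \cite{ABL}, where the recursion for the residual and the monotonicity of its $\ell^1$ norm can be found. That paper shows, on a block model and in experiments, that selective updates can outperform the power iteration. Convergence rates for reversible and nearly reversible chains were obtained in \cite{AGL}. Elboim, Peres and Peretz \cite{EPP} gave spectral bounds for randomly timed updates, and Amir et al.\ \cite{AAAP} studied the robustness of averaging with a dead zone on undirected graphs. It is well known that time averages of a non-reversible chain can converge much faster than the chain itself \cite{PS,Cha}. The Ces\`aro time scale can therefore be reached by changing the algorithm, through explicit averaging or anchoring \cite{SS}. What is new here, to our knowledge, is that the local trigger of \cite{KC} reaches this scale by itself, together with the matching lower bounds.

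Section II gives the setting and the main results. Section III studies a scalar triggered recursion, and Section IV derives from it the upper and lower bounds on general graphs. Section V treats the examples.

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^d$. For a vector $v$ indexed by the agents, $\|v\|_1$ and $\|v\|_\infty$ are the usual norms, $\osc v=\max_i v_i-\min_i v_i$, and $v_+$ is the entrywise positive part. Inequalities between vectors are entrywise, and $\one$ is the vector of ones.

\section{Problem, algorithm, and main results}
\subsection{Problem statement}
There are $m\ge2$ agents, who wish to minimize $\sum_{i=1}^m f_i$ over $\mathbb{R}^d$. Agent $i$ has access to $f_i$ only.

\begin{ass}\label{ass-cost}
Each $f_i$ is convex and differentiable with $\|\nabla f_i\|\le D$, where $D\ge0$. The stepsize $\{\alpha(t)\}_{t\ge1}$ is positive and non-increasing.
\end{ass}

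\begin{ass}\label{ass-graph}
The directed communication graph does not depend on time and is strongly connected.
\end{ass}

Each agent is counted among its own out-neighbors. If agent $j$ has $d_j$ out-neighbors, we set $a_{ij}=1/d_j$ when $i$ is one of them and $a_{ij}=0$ otherwise. The matrix $A=(a_{ij})$ is column stochastic. Algorithm \ref{algo} is the method of \cite{KC}, with thresholds $\tau(t),\zeta(t)\ge0$. Full communication is the case $\tau=\zeta=0$.

\begin{algorithm}
\caption{Event-triggered gradient-push \cite{KC} on a fixed graph}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\hat x_i(0)=x_i(0)\in\mathbb{R}^d$ and $\hat y_i(0)=1$ for every agent $i$.
\FOR{$t=0,1,\dots$ and every agent $i$}
\STATE $\hat w_i(t+1)=\sum_j a_{ij}\hat x_j(t)$, \quad $y_i(t+1)=\sum_j a_{ij}\hat y_j(t)$, \quad $\hat z_i(t+1)=\hat w_i(t+1)/y_i(t+1)$.
\STATE $x_i(t+1)=\hat w_i(t+1)-\alpha(t+1)\nabla f_i(\hat z_i(t+1))$.
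\STATE If $\|x_i(t+1)-\hat x_i(t)\|\ge\tau(t+1)$, broadcast $\hat x_i(t+1)=x_i(t+1)$. Otherwise keep $\hat x_i(t+1)=\hat x_i(t)$.
\STATE If $|y_i(t+1)-\hat y_i(t)|\ge\zeta(t+1)$, broadcast $\hat y_i(t+1)=y_i(t+1)$. Otherwise keep $\hat y_i(t+1)=\hat y_i(t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\nu$ be the positive vector with $A\nu=\nu$ and $\max_i\nu_i=1$. We set
\[
a=\min_i a_{ii}\le\frac12,\qquad \chi=\frac1{\min_i\nu_i},\qquad P_{ij}=\frac{a_{ij}\nu_j}{\nu_i}.
\]
The matrix $P$ is row stochastic and $P_{ii}\ge a$. The imbalance $\chi$ equals $1$ on regular graphs and is at most $1/a$ on Eulerian graphs, but in general it can be exponentially large in $m$. We measure the error of the weights and the disagreement by
\[
R_y(t)=\max_{i,j}\frac{y_i(t)/\nu_i}{y_j(t)/\nu_j}-1,\qquad R_c(t)=\max_{i,j}\|\hat z_i(t)-\hat z_j(t)\|.
\]
Our bounds are expressed through the smallest constant $\kappa$ such that
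\begin{equation}\label{eq-kappa}
\osc v\le\kappa\,\|Pv-v\|_\infty\qquad\text{for all }v\in\mathbb{R}^m.
\end{equation}
Both sides are norms on $\mathbb{R}^m$ modulo constants, so $\kappa$ is finite and equality holds for some non-constant $v$. Also $\kappa\ge1$, because $\|Pv-v\|_\infty\le\osc v$.

Let $t_{\rm mix}$ be the least $T\ge1$ such that $\osc(P^Tv)\le\frac12\osc v$ for all $v$. Define the Ces\`aro mixing time $t_{\rm Ces}$ in the same way with $C_T=\frac1T\sum_{l<T}P^l$ in place of the power $P^T$. The following comparison is standard, and it is used only to interpret the results.

\begin{lem}\label{lem-kappa}
We have $\kappa/2\le t_{\rm Ces}\le\lceil2\kappa\rceil$ and $\kappa/4\le t_{\rm mix}\le2\kappa^2/a$.
\end{lem}
\begin{proof}
From $\|P^lv-v\|_\infty\le l\|Pv-v\|_\infty$ we get
\[
\osc v\le\osc(C_Tv)+T\|Pv-v\|_\infty,\qquad \osc v\le\osc(P^Tv)+2T\|Pv-v\|_\infty,
\]
which give the two lower bounds. Since $(P-I)C_Tv=(P^Tv-v)/T$, inequality \eqref{eq-kappa} yields $\osc(C_Tv)\le(\kappa/T)\osc v$.

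For the last bound we use the theorem of \cite{CSV}: if $Q$ is a nonexpansive self-map of a convex set of diameter $L$ in a normed space and $v_{l+1}=av_l+(1-a)Qv_l$, then $v_T-Qv_T$ has norm at most $L/\sqrt{\pi a(1-a)T}$. Taking $Q=(P-aI)/(1-a)$ on the cube $[\min v,\max v]^m$, we find $\|(P-I)P^Tv\|_\infty\le\osc v/\sqrt{\pi aT}$. Hence $t_{\rm mix}\le\lceil4\kappa^2/(\pi a)\rceil\le2\kappa^2/a$.
\end{proof}

We now define the thresholds. Let $K\ge\kappa$ be a power of two, and put
\begin{equation}\label{eq-schedule}
h=\Big\lceil\frac{64\chi}{a^2}\Big\rceil,\qquad \ell_k=\min\{2^k,K\},\qquad t_0=0,\quad t_{k+1}=t_k+h\ell_k,\qquad \sigma(t)=2^{-k}\ \text{ for }t_k\le t<t_{k+1}.
\end{equation}
Thus $\sigma$ decays like $1/t$ until time about $hK$, and geometrically afterwards. We have
\begin{equation}\label{eq-sigma}
t_k\le h2^k,\qquad t\sigma(t)\le2h,\qquad E(t):=\min\{1,K\sigma(t)\}\le4\cdot2^{-t/(hK)}.
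\end{equation}
For the last inequality, write $K=2^{k_0}$ and note that $t_{k+1}<hK$ for $k<k_0$, while $t_{k+1}<(k-k_0+2)hK$ for $k\ge k_0$. We shall also use \eqref{eq-schedule} with $K=\infty$. Then $\sigma(t)$ has order $1/t$ for all large $t$, and the first two inequalities in \eqref{eq-sigma} remain true.

\subsection{Main results}
The first theorem bounds both errors on the time scale $\kappa$. The spectral gap does not appear in it.

\begin{thm}\label{thm-upper}
Let Assumptions \ref{ass-cost} and \ref{ass-graph} hold, let $K\ge\kappa$ be a power of two, and take $\zeta(t+1)=a\sigma(t)/4$.
\begin{enumerate}
\item In any dimension $d$, we have $R_y(t+1)\le\chi E(t)$ for all $t\ge0$.
\item Let $d=1$ and $\max_i|x_i(0)|\le X_0$ with $X_0>0$, and take $\tau(t+1)=4a\chi X_0\,\sigma(t)$. Then for all $t\ge0$,
\[
R_c(t+1)\le17\chi^2X_0\,E(t)+69h\chi^2K\alpha(1)D.
\]
\end{enumerate}
\end{thm}

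The second theorem shows that this time scale cannot be improved on any graph, apart from factors that depend on $a$ and $\chi$. Let $\lambda$ be the largest modulus of an eigenvalue of $A$ other than $1$.

\begin{thm}\label{thm-lower}
Let Assumption \ref{ass-graph} hold, let $d=1$, and let $f_i=0$ for all $i$.
\begin{enumerate}
\item There is an initial state with $\max_i|x_i(0)|\le1$ such that the following holds for every non-increasing $\tau$ and every $\zeta$. If $R_c(t)<1/\chi$, then $t>a\kappa/(4\chi)$, and some agent has broadcast its state more than $a\kappa/(4\chi)-1$ times.
\item Let $\mu\ne1$ be an eigenvalue of $A$. There is an initial state with $\frac1m\sum_i|x_i(0)|=1$ such that
\[
R_c(t)\ge\frac1{2\chi}\qquad\text{for }1\le t\le\frac1{4|1-\mu|},
\]
even if the two triggering tests are replaced by arbitrary rules for choosing who broadcasts. For $|\mu|=\lambda$, this range contains all $t$ with $1\le t\le\sqrt{a/(32(1-\lambda))}$.
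\end{enumerate}
\end{thm}

Suppose that $1/a$ and $\chi$ are bounded. With zero costs and the best non-increasing thresholds, the worst-case number of iterations needed to go from $\max_i|x_i(0)|\le1$ to $R_c<1/\chi$ is then $\Theta(\kappa)$ on every graph. By Lemma \ref{lem-kappa}, this is at least of order $\sqrt{t_{\rm mix}}$. On an undirected graph the eigenvalues are real, and part 2) shows that no rule goes below the order of the relaxation time $1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue.

On directed graphs the quadratic gain does occur, even for the weights with their prescribed initial value $\one$. Let
\[
T_\zeta(\varepsilon)=\inf\{t\ge1:R_y(t)\le\varepsilon\}.
\]

\begin{thm}\label{thm-example}
There are absolute constants $c,C>0$ with the following property. For every sufficiently large power of two $n$, there is a strongly connected graph $\mathcal G_n$ with $m=3n$, $a=1/4$ and $\chi=2$ on which the following hold for all $0<\varepsilon\le1/20$.
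\begin{enumerate}
\item With full communication, $c\,n^2\log(1/\varepsilon)\le T_0(\varepsilon)\le C\,n^2\log(1/\varepsilon)$.
\item The threshold $\zeta(t+1)=\sigma(t)/16$ with $K=n$ gives $T_\zeta(\varepsilon)\le C\,n\log(1/\varepsilon)$. Every non-increasing threshold, which may depend on $n$ and $\varepsilon$, gives $T_\zeta(\varepsilon)\ge c\,n\log(1/\varepsilon)$.
\item If $\zeta$ is summable and does not depend on $n$, then $T_\zeta(1/20)\ge n^2/10$ for all $n\ge n_0(\zeta)$. The non-summable threshold $\zeta(t+1)=\sigma(t)/16$ with $K=\infty$ does not depend on $n$ and gives $T_\zeta(\varepsilon)\le Cn/\varepsilon$.
\end{enumerate}
\end{thm}

By part 3), no single threshold satisfying the summability assumption of \cite{KC} gives the gain on this family, while a threshold of order $1/t$ gives it at every fixed accuracy. The last result shows that the restriction to $d=1$ in part 2) of Theorem \ref{thm-upper} is necessary.

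\begin{thm}\label{thm-vector}
Consider the directed cycle with $m\ge3$ agents, for which $a=1/2$, $\chi=1$ and $\kappa\le m$. Let $d\ge2$ and $f_i=0$ for all $i$. There is an initial state with $\|x_i(0)\|=1$ for all $i$ such that $R_c(t)\ge\cos^t(\pi/m)$ for all $t\ge1$ and all thresholds $\tau,\zeta$, monotone or not.
\end{thm}

\section{Properties of the triggered averaging recursion}
In this section $P$ is any row-stochastic matrix with $P_{ii}\ge a$, where $0<a\le1/2$. We consider real vectors $u(t)$ that satisfy
\begin{equation}\label{eq-rec}
r(t)=Pu(t)+b(t)-u(t),\qquad u(t+1)=u(t)+g(t),\qquad
g_i(t)=\begin{cases}r_i(t)&\text{if }|r_i(t)|\ge\eta_i(t),\\0&\text{otherwise,}\end{cases}
\end{equation}
with thresholds $\eta_i(t)\ge0$ and a forcing term with $\|b(t)\|_\infty\le\beta$. We say that $i$ \emph{fires} at time $t$ in the first case and is \emph{silent} in the second. Directly from \eqref{eq-rec},
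\begin{equation}\label{eq-max}
\min_j u_j(t)-\beta\le u_i(t+1)\le\max_j u_j(t)+\beta
\end{equation}
and
\begin{equation}\label{eq-res}
r(t+1)=r(t)-g(t)+\xi(t),\qquad\text{where }\xi(t)=Pg(t)+b(t+1)-b(t).
\end{equation}
We assume throughout the section that there are numbers $\gamma(t),\omega(t)\ge0$ with $\sum_t\omega(t)\le\beta$ such that, for both choices of sign,
\begin{equation}\label{eq-mono}
\pm\xi_i(t)\le\max\big\{\pm[Pg(t)]_i+\omega(t),\ \gamma(t)\big\}.
\end{equation}
If $b=0$, this holds with $\beta=\gamma=\omega=0$. For the gradient term it will follow from convexity. All these conditions are preserved when $(u,b)$ is replaced by $(-u,-b)$.

\subsection{Propagation of large residuals}
We first show that the part of the residual above a suitable level is dominated by the linear dynamics.

\begin{lem}\label{lem-excess}
Let $t'\ge0$ and $M\ge0$, and suppose that $\eta_i(t)\le aM$ and $\gamma(t)\le M/2$ for all $i$ and all $t\ge t'$. Set
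\[
M(t)=M+\sum_{l=t'}^{t-1}\omega(l),\qquad s(t)=\big(r(t)-M(t)\one\big)_+.
\]
Then $s(t+1)\le Ps(t)$ for $t\ge t'$. Consequently,
\begin{equation}\label{eq-stay}
\|r(t)\|_\infty\le\max\{M,\|r(t')\|_\infty\}+\beta\qquad\text{for all }t\ge t'.
\end{equation}
\end{lem}
\begin{proof}
Since $g_j(t)$ equals $r_j(t)$ or $0$, we have $g_j(t)\le M(t)+s_j(t)$. If $i$ fires at time $t$, then \eqref{eq-res} and \eqref{eq-mono} give
\[
r_i(t+1)=\xi_i(t)\le\max\big\{M(t)+[Ps(t)]_i+\omega(t),\ M/2\big\}.
\]
If $i$ is silent, then $r_i(t)\le aM$ and $g_i(t)=0$. Using $P_{ii}\ge a$, we get
\[
r_i(t+1)\le aM+\max\big\{(1-a)M(t)+[Ps(t)]_i+\omega(t),\ M/2\big\}.
\]
As $a\le1/2$, both right-hand sides are at most $M(t+1)+[Ps(t)]_i$. This proves $s(t+1)\le Ps(t)$. It follows that $r_i(t)\le M+\beta+\|s(t')\|_\infty$, and the same argument for $-u$ gives \eqref{eq-stay}.
\end{proof}

The vector $s(t)$ is supported on the agents whose values rise at time $t$. The next lemma shows that a random walk with transition matrix $P$, run backward in time, is unlikely to stay among the rising agents for long. This is where a positive threshold helps.

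\begin{lem}\label{lem-rise}
Let $t'\ge0$ and $W\ge1$ be integers. Suppose that $\eta_i(t)\ge\eta>0$ for all $i$ and $t'\le t<t'+W$, that $\beta\le a\eta/2$, and that all the values $u_i(t)$ with $t'\le t\le t'+W$ lie in an interval of length $L$. Let $J(t)$ be the diagonal matrix with $J_{ii}(t)=1$ if $g_i(t)>0$ and $J_{ii}(t)=0$ otherwise. Define
\[
\theta(t')=J(t')\one,\qquad \theta(t)=J(t)P\theta(t-1)\quad\text{for }t>t'.
\]
Then
\[
\|\theta(t'+W-1)\|_\infty\le\frac{2L}{a\eta W}.
\]
\end{lem}
\begin{proof}
After adding a constant to $u$, we may assume that the interval is $[0,L]$. For $t'\le t\le t'+W$, let
\[
U_i(t)=\max_{t\le l\le t'+W}u_i(l).
\]
Suppose that $t<t'+W$ and $g_i(t)>0$. Let $l\ge t$ be the smallest index with $u_i(l+1)=U_i(t+1)$. Then $u_i(l)<u_i(l+1)$. For $l=t$ this is the assumption $g_i(t)>0$, and for $l>t$ it follows from the minimality of $l$. Hence $i$ fires at time $l$ and rises by at least $\eta$, so that
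\[
u_i(l)\le U_i(t+1)-\eta\le U_i(t)-\eta.
\]
For $j\ne i$ we have $u_j(l)\le U_j(t)$. Therefore
\[
U_i(t+1)=[Pu(l)]_i+b_i(l)\le[PU(t)]_i-a\eta+\beta\le[PU(t)]_i-\frac{a\eta}2.
\]
Put $H(t)=L\one-U(t)\ge0$. The last inequality holds at every rising agent, and so
\[
H(t+1)\ge J(t)\Big(PH(t)+\frac{a\eta}2\one\Big)\qquad\text{for }t'\le t<t'+W.
\]
Since $0\le\theta(t)\le\one$, induction on $t$ gives $H(t+1)\ge\frac{a\eta}2(t-t'+1)\theta(t)$. We conclude by taking $t=t'+W-1$ and using $H\le L\one$.
\end{proof}

\subsection{Decay of the residual}
Together, the two lemmas halve the bound on the residual in each stage of the schedule \eqref{eq-schedule}.

\begin{prop}\label{prop-decay}
Let $\chi\ge1$ and $\Delta>0$. Let $K$ be either $\infty$ or a power of two such that $\osc v\le K\|Pv-v\|_\infty$ for all $v$, and define $h$ and $\sigma$ by \eqref{eq-schedule}. Suppose that $\osc u(0)\le\Delta$ and that, for all $i$ and $t$,
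\[
\frac{a\Delta\sigma(t)}{4\chi}\le\eta_i(t)\le\frac{a\Delta\sigma(t)}4,\qquad \gamma(t)\le\frac{\Delta\sigma(t)}{16}+4h\chi\beta.
\]
Then for all $t\ge0$,
\begin{equation}\label{eq-rdecay}
\|r(t)\|_\infty\le\Delta\sigma(t)+66h\chi\beta,
\end{equation}
and, if $K$ is finite,
\begin{equation}\label{eq-odecay}
\osc u(t)\le\Delta E(t)+67h\chi K\beta.
\end{equation}
\end{prop}
\begin{proof}
Set $\rho_k=2^{-k}\Delta$ and $\rho_*=64h\chi\beta$. Let $k_*$ be the first index with $\rho_{k_*}<\rho_*$, where $k_*=\infty$ if $\beta=0$. We prove by induction that
\begin{equation}\label{eq-ind}
\|r(t_k)\|_\infty\le\rho_k+\beta\qquad\text{for all finite }k\le k_*.
\end{equation}
For $k=0$ this follows from $\|r(0)\|_\infty\le\osc u(0)+\beta$. Assume it for some $k<k_*$, so that $\rho_k\ge64h\chi\beta$.

By \eqref{eq-max} we have $\osc u(t_k)\le\Delta+2\beta t_k\le2^k(\rho_k+2h\beta)$. If $K$ is finite, we also have $\osc u(t_k)\le K(\rho_k+2\beta)$. Hence $\osc u(t_k)\le\ell_k(\rho_k+2h\beta)$. Using \eqref{eq-max} again, we see that the values $u_i(t)$ with $t_k\le t\le t_{k+1}$ lie in an interval of length
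\[
L=\ell_k(\rho_k+4h\beta)\le2\ell_k\rho_k.
\]
We apply Lemma \ref{lem-rise} with $t'=t_k$, $W=h\ell_k$ and $\eta=a\rho_k/(4\chi)$. This is allowed because $\beta\le\rho_k/h\le a\eta/2$, and it gives
\[
\|\theta(t_{k+1}-1)\|_\infty\le\frac{16\chi}{a^2h}\le\frac14.
\]

Next we apply Lemma \ref{lem-excess} with $t'=t_k$ and $M=\rho_k/4$. Its hypotheses hold since $\eta_i(t)\le a\rho_k/4$ and $\gamma(t)\le(\rho_k+\rho_*)/16\le\rho_k/8$ for $t\ge t_k$. If $s_i(t)>0$, then $r_i(t)>M\ge\eta_i(t)$, so $g_i(t)>0$. Thus $s(t)=J(t)s(t)$, and therefore $s(t+1)\le J(t+1)Ps(t)$. Moreover $\|s(t_k)\|_\infty\le3\rho_k/4+\beta\le\rho_k$. It follows that $s(t)\le\rho_k\theta(t)$ for $t_k\le t<t_{k+1}$, and so
\[
r_i(t_{k+1})\le M+\beta+\rho_k[P\theta(t_{k+1}-1)]_i\le\frac{\rho_k}2+\beta.
\]
The same argument applies to $-u$, which proves \eqref{eq-ind} for $k+1$.

For $t_k\le t<t_{k+1}$ with $k<k_*$, the bounds \eqref{eq-stay} and \eqref{eq-ind} give $\|r(t)\|_\infty\le\rho_k+2\beta$. If $k_*$ is finite, we use \eqref{eq-stay} with $t'=t_{k_*}$ and $M=\rho_*$, and get $\|r(t)\|_\infty\le\rho_*+2\beta$ for all $t\ge t_{k_*}$. This proves \eqref{eq-rdecay}.

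If $K\sigma(t)\le1$, then \eqref{eq-odecay} follows from \eqref{eq-rdecay} and $\osc u(t)\le K(\|r(t)\|_\infty+\beta)$. If $K\sigma(t)>1$, then $t<hK$, and \eqref{eq-max} gives $\osc u(t)\le\Delta+2hK\beta$.
\end{proof}

\section{Convergence estimates and lower bounds}
We return to Algorithm \ref{algo}. The vector $v(t)$ with entries $v_i(t)=\hat y_i(t)/\nu_i$ satisfies \eqref{eq-rec} with $b=0$ and $\eta_i(t)=\zeta(t+1)/\nu_i$. By \eqref{eq-max},
\begin{equation}\label{eq-weights}
\one\le v(t)\le\chi\one,\qquad y_i(t+1)=\nu_i[Pv(t)]_i.
\end{equation}
This holds whichever agents broadcast. When $d=1$, the vector $u(t)$ with entries $u_i(t)=\hat x_i(t)/\nu_i$ satisfies \eqref{eq-rec} with
\begin{equation}\label{eq-states}
\eta_i(t)=\frac{\tau(t+1)}{\nu_i},\qquad b_i(t)=-\frac{\alpha(t+1)f_i'(\hat z_i(t+1))}{\nu_i},\qquad\text{where }\hat z_i(t+1)=\frac{[Pu(t)]_i}{[Pv(t)]_i}.
\end{equation}

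\subsection{Proof of Theorem \ref{thm-upper}}
\begin{proof}[Proof of part 1)]
Proposition \ref{prop-decay} applies to $v$ with $\Delta=\chi$ and $\beta=0$. It gives
\begin{equation}\label{eq-v}
\|v(t+1)-v(t)\|_\infty\le\chi\sigma(t),\qquad\osc v(t)\le\chi E(t).
\end{equation}
By \eqref{eq-weights} we have $R_y(t+1)\le\osc(Pv(t))\le\osc v(t)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of part 2)]
We set
\[
\Delta=16\chi^2X_0,\qquad\beta=\chi\alpha(1)D,\qquad\gamma(t)=\frac{\Delta\sigma(t)}{16}+4h\chi\beta,\qquad\omega(t)=\chi D\big(\alpha(t+1)-\alpha(t+2)\big).
\]
Then $\osc u(0)\le\Delta$, $\|b(t)\|_\infty\le\beta$ and $\sum_t\omega(t)\le\beta$. Since $\tau(t+1)=a\Delta\sigma(t)/(4\chi)$, the thresholds satisfy the hypothesis of Proposition \ref{prop-decay}. It remains to verify \eqref{eq-mono}.

By \eqref{eq-max}, \eqref{eq-weights} and \eqref{eq-states},
\begin{equation}\label{eq-z}
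|\hat z_i(t+1)|\le\chi X_0+\beta t.
\end{equation}
From \eqref{eq-states} we also get the identity
\[
\hat z_i(t+2)-\hat z_i(t+1)=\frac{[Pg(t)]_i-\hat z_i(t+1)\,[Pv(t+1)-Pv(t)]_i}{[Pv(t+1)]_i}.
\]
By \eqref{eq-sigma}, \eqref{eq-v} and \eqref{eq-z}, the second term in the numerator has absolute value at most
\[
(\chi X_0+\beta t)\chi\sigma(t)\le\frac{\Delta\sigma(t)}{16}+2h\chi\beta\le\gamma(t)-2\beta.
\]
Suppose that $[Pg(t)]_i>\gamma(t)-2\beta$. Then $\hat z_i(t+2)>\hat z_i(t+1)$. Since $f_i'$ is non-decreasing,
\[
b_i(t+1)-b_i(t)\le\frac{(\alpha(t+1)-\alpha(t+2))f_i'(\hat z_i(t+1))}{\nu_i}\le\omega(t),
\]
and so $\xi_i(t)\le[Pg(t)]_i+\omega(t)$. If instead $[Pg(t)]_i\le\gamma(t)-2\beta$, then $\xi_i(t)\le\gamma(t)$. The other sign is treated in the same way, so \eqref{eq-mono} holds.

We may now use \eqref{eq-odecay}. For any two agents $i$ and $j$,
\[
\hat z_i(t+1)-\hat z_j(t+1)=\frac{[Pu(t)]_i-[Pu(t)]_j+\hat z_j(t+1)\big([Pv(t)]_j-[Pv(t)]_i\big)}{[Pv(t)]_i}.
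\]
Together with \eqref{eq-weights}, \eqref{eq-v}, \eqref{eq-z} and $tE(t)\le2hK$, this gives
\[
R_c(t+1)\le\Delta E(t)+67h\chi K\beta+(\chi X_0+\beta t)\chi E(t)\le17\chi^2X_0E(t)+69h\chi K\beta.\qedhere
\]
\end{proof}

\begin{rem}
The intervals $[\min v(t),\max v(t)]$ are nested, and by \eqref{eq-v} they shrink to a point $v_\infty\ge1$. Hence $\|y(t+1)-v_\infty\nu\|_\infty\le\chi E(t)$. The bound for the same quantity in \cite[Lemma III.1]{KC} contains a term at least as large as $\lambda^t$. Our thresholds are non-increasing and decay geometrically, so they meet the threshold assumptions of \cite{KC} except for the normalization $\sum_t\zeta(t)<1$. That condition serves to keep the limiting total weight positive, which on a fixed graph follows from \eqref{eq-weights}.
\end{rem}

\subsection{Proof of Theorem \ref{thm-lower}}
\begin{proof}[Proof of part 1)]
Choose $u(0)$ with equality in \eqref{eq-kappa}, shifted and scaled so that its largest entry is $u_i(0)=1$ and its smallest entry is $u_j(0)=-1$. Then $\|r(0)\|_\infty=2/\kappa$, and the states $x_l(0)=\nu_lu_l(0)$ lie in $[-1,1]$. We claim that
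\[
\|r(t)\|_\infty\le M:=\frac{2\chi}{a\kappa}\qquad\text{for all }t.
\]
The residual is constant as long as nobody fires. Suppose that some agent fires for the first time at time $t'$. Then $\tau(t'+1)\le2/\kappa$. Since $\tau$ is non-increasing, $\eta_l(t)\le2\chi/\kappa=aM$ for all $l$ and all $t\ge t'$. The claim follows from \eqref{eq-stay} with $\beta=0$.

Let $N\le t-1$ be the largest number of state broadcasts made by one agent in iterations $1,\dots,t-1$. Each broadcast changes an entry of $u$ by at most $M$, and $Pu=u+r$. Hence
\[
[Pu(t-1)]_i\ge1-(N+1)M,\qquad[Pu(t-1)]_j\le-1+(N+1)M.
\]
If $(N+1)M\le1/2$, then \eqref{eq-weights} and \eqref{eq-states} give $\hat z_i(t)-\hat z_j(t)\ge1/\chi$. Therefore $R_c(t)<1/\chi$ implies $t\ge N+1>1/(2M)=a\kappa/(4\chi)$.
\end{proof}

\begin{proof}[Proof of part 2)]
Let $A\varphi=\mu\varphi$ with $\varphi\in\mathbb{C}^m\setminus\{0\}$. The entries of $\varphi$ sum to zero, because $A$ is column stochastic and $\mu\ne1$. Multiplying $\varphi$ by a complex number, we arrange that
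\[
\|\operatorname{Re}\varphi\|_1=\max_{|z|=1}\|\operatorname{Re}(z\varphi)\|_1=m,
\]
and we take $x(0)=\operatorname{Re}\varphi$. Then $\tilde r(t)=A\hat x(t)-\hat x(t)$ satisfies $\|\tilde r(0)\|_1\le|1-\mu|m$.

Under any rule, $\tilde g(t)=\hat x(t+1)-\hat x(t)$ is the restriction of $\tilde r(t)$ to the broadcasting agents, and $\tilde r(t+1)=(\tilde r(t)-\tilde g(t))+A\tilde g(t)$. Hence $\|\tilde r(t)\|_1$ is non-increasing, as observed in \cite{ABL}. For $1\le t\le1/(4|1-\mu|)$ we obtain
\[
\|\hat w(t)-x(0)\|_1\le\sum_{l=0}^{t-1}\|\tilde r(l)\|_1\le\frac m4.
\]
The positive entries of $x(0)$ sum to $m/2$, so some entry of $\hat w(t)$ is at least $1/4$. Likewise some entry is at most $-1/4$. Since $0<y_i(t)\le\chi$ for all $i$, we get $R_c(t)\ge1/(2\chi)$.

Finally, $(A-aI)/(1-a)$ is column stochastic, so $\mu=a+(1-a)\mu'$ with $|\mu'|\le1$. Therefore
\[
|\mu|^2=a+(1-a)|\mu'|^2-a(1-a)|1-\mu'|^2\le1-a|1-\mu|^2.
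\]
For $|\mu|=\lambda$ this gives $|1-\mu|^2\le2(1-\lambda)/a$, which proves the last assertion.
\end{proof}

\begin{rem}
The order $\kappa\alpha(1)D$ of the second term in Theorem \ref{thm-upper} is also necessary under Assumption \ref{ass-cost}. Take $\bar u$ with $\|P\bar u-\bar u\|_\infty=1$ and $\max\bar u=-\min\bar u=\kappa/2$. Let $f_i(x)=D\nu_i[P\bar u-\bar u]_i\,x$, so that $\sum_if_i=0$, and let $u(0)=\alpha(1)D\bar u$. As long as the stepsize equals $\alpha(1)$, the residual vanishes and $u$ does not move. During this period, which can be arbitrarily long, $R_c(t)\ge(\kappa-2)\alpha(1)D/\chi$ for all thresholds.
\end{rem}

\section{Examples}
\subsection{The graphs $\mathcal G_n$}
Let $n\ge2^{17}$ be a power of two. The agents of $\mathcal G_n$ are arranged in layers $V_k$, $k\in\mathbb{Z}/n\mathbb{Z}$, and are grouped in pairs. The layer $V_k$ consists of one pair for $0\le k<n/2$ and of two pairs for $n/2\le k<n$. An agent of $V_k$ has four out-neighbors: itself, its partner, and both members of one pair in $V_{k+1}$. We assign these pairs so that each pair in $V_{k+1}$ is chosen by the same number of agents of $V_k$. Every agent can reach $V_0$ and can be reached from $V_0$, so the graph is strongly connected. We have $m=3n$ and $a=1/4$.

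Each agent of $V_k$ has $2|V_{k-1}|/|V_k|$ in-neighbors in $V_{k-1}$. It follows that $\nu_i=2/|V_k|$ on $V_k$, so $\chi=2$. It also follows, by induction on $t$, that $\hat y(t)$ is constant on each layer. Let $u_k(t)$ be the common value of $\hat y_i(t)/\nu_i$ on $V_k$. Then $u$ satisfies \eqref{eq-rec} on $\mathbb{Z}/n\mathbb{Z}$ with $b=0$ and
\begin{equation}\label{eq-cycle}
[Pu]_k=\frac{u_k+u_{k-1}}2,\qquad\zeta(t+1)\le\eta_k(t)\le2\zeta(t+1),\qquad u_k(0)=\begin{cases}1,&0\le k<n/2,\\2,&n/2\le k<n.\end{cases}
\end{equation}
From now on $P$ denotes this matrix. The residual satisfies
\begin{equation}\label{eq-cycle-r}
r_k(t+1)=r_k(t)-\tfrac12g_k(t)+\tfrac12g_{k-1}(t),
\end{equation}
with $r_0(0)=1/2$, $r_{n/2}(0)=-1/2$, and $r_k(0)=0$ elsewhere. In particular $\sum_kr_k(t)=0$ and $\|r(t)\|_1\le1$.

The lower bounds come from the first Fourier coefficient
\[
\Phi(t)=\Big|\sum_kr_k(t)e^{2\pi\mathrm ik/n}\Big|,\qquad\Phi(0)=1.
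\]

\begin{lem}\label{lem-fourier}
For every threshold $\zeta$ and all $t\ge0$, we have $R_y(t+1)\ge\Phi(t)/4$ and
\begin{equation}\label{eq-phi}
\Phi(t+1)\ge\cos(\pi/n)\,\Phi(t)-\pi\min\{1/n,\ 2\zeta(t+1)\}.
\end{equation}
\end{lem}
\begin{proof}
The matrices $P$ and $P-I$ multiply the modulus of the first Fourier coefficient by $\cos(\pi/n)$ and $\sin(\pi/n)$, respectively. Hence this modulus for $Pu(t)$ equals $\cot(\pi/n)\Phi(t)\ge n\Phi(t)/4$. It is also at most $\frac n2\osc(Pu(t))$. Since $Pu(t)\le2\cdot\one$, we get $R_y(t+1)\ge\frac12\osc(Pu(t))\ge\Phi(t)/4$.

Inequality \eqref{eq-phi} follows from the identity $r(t+1)=Pr(t)+(I-P)(r(t)-g(t))$ and the bound $\|r(t)-g(t)\|_1\le\min\{1,2n\zeta(t+1)\}$.
\end{proof}

By \eqref{eq-phi}, a decay rate much larger than $1/n$ would need a threshold much larger than $\Phi/n$. The next lemma excludes this once the residual has spread. The reason is that a moving wave leaves a residual comparable to the threshold at the sites it has passed.

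\begin{lem}\label{lem-trail}
Let $\zeta$ be non-increasing. There is $t^*\in\mathbb{N}\cup\{\infty\}$ such that
\[
\Phi(t)\ge\frac1{\sqrt2}\quad\text{for }t\le t^*,\qquad\qquad\Phi(t)\ge\frac{n\,\zeta(t+1)}{6000}\quad\text{for }t\ge t^*.
\]
\end{lem}
\begin{proof}
We follow the fronts of the positive and the negative part of $r$. Define integers by $p(0)=0$, $q(0)=n/2$ and
\[
p(t+1)=\begin{cases}p(t)+1&\text{if }r_{p(t)+1}(t+1)>0,\\p(t)&\text{otherwise,}\end{cases}\qquad
q(t+1)=\begin{cases}q(t)+1&\text{if }r_{q(t)+1}(t+1)<0,\\q(t)&\text{otherwise.}\end{cases}
\]
Sites are read modulo $n$. Let $S(t)=\{0,\dots,p(t)\}\cup\{n/2,\dots,q(t)\}$ be the set of visited sites. Writing $p=p(t)$ and $q=q(t)$, we claim that for all $t$:
\begin{enumerate}
\item[(i)] $p<q<p+n$, with $r_k(t)\le0$ for $p<k\le q$ and $r_k(t)\ge0$ for $q<k\le p+n$;
\item[(ii)] $r_k(t)=0$ for $k\notin S(t)$;
\item[(iii)] $|r_k(t)|\ge\zeta(t+1)/2$ for $k\in S(t)\setminus\{p,p+1,q,q+1\}$.
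\end{enumerate}
These hold at $t=0$. Assume them at time $t$, and write $p'=p(t+1)$ and $q'=q(t+1)$.

For (i), a site other than $p+1$ and $q+1$ lies in the same arc as its predecessor, so by \eqref{eq-cycle-r} it keeps its weak sign. The sites $p+1$ and $q+1$ are assigned to the correct arcs by the definition of $p'$ and $q'$. If $p'=q'$ or $q'=p'+n$, then $r(t+1)$ would be nonzero and of one sign, which contradicts $\sum_kr_k(t+1)=0$.

For (ii), a site outside $S(t)$ can acquire a nonzero residual only from a predecessor in $S(t)$, and this predecessor must be $p$ or $q$. The new residual is then positive or negative, respectively, so the corresponding front advances to that site.

For (iii), let $k\in S(t+1)\setminus\{p',p'+1,q',q'+1\}$. Then $k\in S(t)$ and $k\notin\{p+1,q+1\}$, so $r_k(t)$ and $g_{k-1}(t)$ have the same weak sign. If $k$ fires, then $|r_k(t+1)|\ge|r_k(t)|/2\ge\zeta(t+1)/2$. Suppose that $k$ is silent. Then $k\ne p$, because $k=p$ would force $p'=p+1$, and this requires $g_p(t)>0$. In the same way $k\ne q$. The induction hypothesis gives $|r_k(t+1)|\ge|r_k(t)|\ge\zeta(t+1)/2$. Since $\zeta(t+1)\ge\zeta(t+2)$, the claim is proved.

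Let $t^*$ be the first time at which $\max\{p(t),q(t)-n/2\}=n/4$, with $t^*=\infty$ if there is none. For $t\le t^*$, properties (i) and (ii) show that $r(t)$ is nonnegative on $\{0,\dots,n/4\}$, nonpositive on $\{n/2,\dots,3n/4\}$, and zero elsewhere. No residual has entered or left either block, so by \eqref{eq-cycle-r} the sums over the two blocks are still $1/2$ and $-1/2$. Hence
\[
\Phi(t)\ge\sum_kr_k(t)\cos\Big(\frac{2\pi k}n-\frac\pi4\Big)\ge\frac1{\sqrt2}.
\]

For $t\ge t^*$ we have $|S(t)|\ge n/4$. As in the classical Sturm--Hurwitz argument, we test against a trigonometric polynomial with the same sign changes as $r(t)$, namely
\[
\psi_k=2\sin\frac{\pi(k-p-\frac12)}n\,\sin\frac{\pi(k-q-\frac12)}n=\cos\frac{\pi(q-p)}n-\cos\frac{\pi(2k-p-q-1)}n.
\]
By (i) we have $r_k(t)\psi_k\ge0$ for all $k$. Since $\sum_kr_k(t)=0$, it follows that $\Phi(t)\ge\sum_k|r_k(t)||\psi_k|$.

At most $n/16$ sites are at circular distance less than $n/64$ from $p+\frac12$ or $q+\frac12$, and they include the four exceptional sites in (iii). At every other site $|\psi_k|\ge2(1/32)^2=1/512$. Therefore
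\[
\Phi(t)\ge\frac{3n}{16}\cdot\frac{\zeta(t+1)}2\cdot\frac1{512}\ge\frac{n\,\zeta(t+1)}{6000}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm-example}}
\begin{proof}[Proof of part 1)]
For $\zeta=0$, Lemma \ref{lem-fourier} gives $R_y(t+1)\ge\frac14\cos^t(\pi/n)$, which implies the lower bound. The eigenvalues of $P$ have moduli $|\cos(\pi j/n)|$, and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. Fourier inversion therefore gives
\[
\big|u_k(t)-\tfrac32\big|\le\frac12\sum_{j=1}^{n-1}|\cos(\pi j/n)|^t\le\sum_{j\ge1}e^{-\pi^2j^2t/(2n^2)}.
\]
Since $R_y(t+1)\le\osc u(t)$, the upper bound follows.
\end{proof}

\begin{proof}[Proof of part 2)]
For the matrix in \eqref{eq-cycle}, neighboring entries of a vector $v$ differ by at most $2\|Pv-v\|_\infty$, and any two sites are at circular distance at most $n/2$. Thus
\begin{equation}\label{eq-cycle-kappa}
\osc v\le n\|Pv-v\|_\infty.
\end{equation}
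For $\zeta(t+1)=\sigma(t)/16$, Proposition \ref{prop-decay} applies to $u$ with $a=1/4$, $\Delta=\chi=2$, $\beta=0$ and $K=n$. It gives $R_y(t+1)\le8\cdot2^{-t/(hn)}$ with $h=2048$, which is the upper bound.

Now let $\zeta$ be any non-increasing threshold. For $t\ge t^*$, Lemmas \ref{lem-fourier} and \ref{lem-trail} give
\[
\Phi(t+1)\ge\Big(\cos\frac\pi n-\frac{12000\pi}n\Big)\Phi(t)\ge\Big(1-\frac{40000}n\Big)\Phi(t)\ge e^{-80000/n}\,\Phi(t).
\]
For $t\le t^*$ we have $\Phi(t)\ge1/\sqrt2$. Hence $R_y(t+1)\ge\frac16e^{-80000t/n}$ for all $t\ge0$. Since $\varepsilon\le1/20$, this yields $T_\zeta(\varepsilon)\ge c\,n\log(1/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of part 3)]
Iterating \eqref{eq-phi}, we obtain
\[
\Phi(t)\ge\cos^t(\pi/n)-\pi\sum_{l\ge1}\min\{1/n,\ 2\zeta(l)\}.
\]
For $t\le n^2/10$ the first term is at least $1-\pi^2/20>1/2$. If $\zeta$ is summable and does not depend on $n$, the sum tends to zero as $n\to\infty$ by dominated convergence. For large $n$ we thus have $R_y(t+1)\ge1/16$ for all $t\le n^2/10$.

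For the schedule with $K=\infty$, we combine \eqref{eq-rdecay} with \eqref{eq-cycle-kappa} and get $R_y(t+1)\le2n\sigma(t)\le4hn/t$ for $t\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-vector}}
\begin{proof}
On the directed cycle, $A$ is the matrix in \eqref{eq-cycle} with $n=m$. Hence $y(t)=\one$ for all $t$, and $\kappa\le m$ by the argument for \eqref{eq-cycle-kappa}. Identify a plane in $\mathbb{R}^d$ with $\mathbb{C}$, and take $x_k(0)=e^{2\pi\mathrm ik/m}$. Then $Ax(0)=\mu x(0)$ with $|\mu|=\cos(\pi/m)$.

If $\hat x(t)=\mu^Nx(0)$, then $\|x_k(t+1)-\hat x_k(t)\|=|\mu|^N|1-\mu|$ does not depend on $k$. So either all agents broadcast or none does, and $\hat x(t+1)$ equals $\mu^{N+1}x(0)$ or $\mu^Nx(0)$. By induction, $\hat z(t)=\mu^Nx(0)$ for some $N\le t$. These points form a regular polygon, whose diameter is at least its radius $|\mu|^N\ge\cos^t(\pi/m)$.
\end{proof}

\section{Conclusion}
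On a fixed directed graph, the trigger of \cite{KC} can shorten the time to agreement as well as save messages. For scalar states, bounded out-degrees and bounded imbalance, the best non-increasing threshold works on the time scale of the Ces\`aro mixing time. This scale is at least of order $\sqrt{t_{\rm mix}}$, and the weights on the graphs $\mathcal G_n$ show that a quadratic gain is attained. The numerical constants in our proofs are large, so the separation is an asymptotic one. We have not determined the sharp dependence on the out-degrees and on $\chi$. It also remains open whether a similar gain is possible on time-varying graphs that share no Perron vector.

\end{document}
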